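# Counting Faces to Lift Facets of the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the extended $K_{3,3}$ subdivision and 3-star subdivision inequalities of Hicks define facets of the planar subgraph polytope. Ten explicitly listed support graphs are treated. For nine of them, every subdivision yields a facet in every graph that contains it. For the tenth, this holds exactly when the host graph lacks one specified edge. The main tool is a pigeonhole count of faces. It replaces the whole case analysis for the extended $K_{3,3}$ subdivisions. For the 3-star subdivisions, whose zero-lifting was originally stated without proof, it leaves a short finite check, which is given in full.

**keywords:** planar subgraph polytope, facet, zero-lifting, Euler's formula

## 1 Introduction

Graph drawing and facility layout both call for a heavy planar subgraph of a nonplanar graph. Branch-and-cut methods for this problem depend on knowing facets of the planar subgraph polytope.

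Jünger and Mutzel [5] showed that subdivisions of $K_5$ and $K_{3,3}$ give facets. They also found larger classes, including the extended $K_5$ subdivisions and the Möbius ladder inequalities. Hicks [4] described nine types of facets obtained by attaching a path or a subdivided claw to a Kuratowski subdivision. He stated that eight of them can be zero-lifted, that is, they remain facets in every larger graph.

Hicks obtains the facets on their own supports from a theorem of Balas and Ng [1]. He then applies sequential lifting and a lemma with three alternative hypotheses. For the two extended $K_{3,3}$ types, he verifies these hypotheses in eight cases, according to the position of the new edge. For the other six types the verification is omitted. We know of no later proof.

Our observation is that the position of the new edge rarely matters. Take a minimal planarizing set and one of its edges $uv$. The nodes $u$ and $v$ share no face of the remaining graph, so between them they meet at least four faces when that graph is 2-connected. Any third node meets at least two faces. If there are at most five faces, the third node must therefore share one with $u$ or with $v$.

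Two other ingredients are borrowed and reproved here. The odd-cycle condition in Lemma 1 is due to Balas and Ng [1]. The device of moving a deleted edge along a subdivided edge appears in Lemma 4 of Hicks [4]. Euler's formula has also been used to derive valid inequalities for this polytope [3, 5], whereas we use it for lifting.

Section 2 contains the definitions and two general lemmas. Section 3 lists the graphs and proves the facet theorems. Section 4 concludes.

## 2 Preliminaries and the Face Count

All graphs are simple. The polytope $P_{pl}(G)$ is the convex hull of the incidence vectors of the planar edge sets of $G$. It contains $0$ and the unit vectors, so it is full dimensional. We use three standard facts.

- In a 2-connected plane graph every face is bounded by a cycle, so a node of degree $d$ lies on $d$ different faces.
- A subdivision of a 3-connected planar graph has a unique drawing on the sphere, up to homeomorphism [6].
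- Subdividing two distinct edges of a 3-connected graph and joining the two new nodes gives a 3-connected graph [2].

Let $S\subseteq G$ be a subdivision of a nonplanar graph $H$. Following [4], the nodes of $H$ are *base nodes*, the paths replacing its edges are *legs*, and the inner nodes of legs are *subdivision nodes*.

An edge set is *planarizing* if its deletion leaves a planar graph. It is *tight* if it is a minimal planarizing set with at most two edges. The tight sets of $S$ arise by choosing one edge from each leg of a tight set of $H$. Let $U$ be the set of edges of $H$ that are planarizing on their own, and let $F=E(H)\setminus U$. Write $U_S$ and $F_S$ for the edges on the corresponding legs. The inequality to be studied is

$$2x(U_S)+x(F_S)\le 2|U_S|+|F_S|-2. \tag{1}$$

Let $\Gamma$ be the graph with node set $F$ whose edges are the tight pairs of $H$. Call a pair of nodes $p,q$ of $S$ *free* if $S-D+pq$ is planar for some tight set $D$ of $S$.

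**Lemma 1.** *Inequality (1) defines a facet of $P_{pl}(G)$ if*

- **(A)** *every component of $\Gamma$ contains an odd cycle, and*
- **(B)** *the pair $p,q$ is free whenever $p,q\in V(S)$ and $pq\in E(G)\setminus E(S)$.*

**Proof.** Weight the edges by their coefficients in (1). Every planarizing set of $S$ has weight at least two, so (1) is valid. Every tight set $D$ has weight exactly two, so $S-D$ satisfies (1) with equality.

Suppose that $\alpha^Tx=\beta$ holds on the face defined by (1). For an edge $e$ outside $S$, some tight $D$ leaves $S-D+e$ planar. This is (B) if both ends of $e$ are in $S$, and otherwise any $D$ will do. Comparing $S-D$ with $S-D+e$ gives $\alpha_e=0$.

Put $\gamma=\alpha(E(S))-\beta$. Then $\alpha(D)=\gamma$ for every tight $D$. Hence $\alpha_e=\gamma$ on $U_S$, and $\alpha_e+\alpha_f=\gamma$ for every tight pair. The last equation forces the value $\gamma/2$ around an odd cycle, and then throughout $F_S$ by (A). So $\alpha^Tx=\beta$ is a multiple of the equation of (1). ∎

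Call a tight set $D$ of $H$ *regular* if $H-(D\setminus\{e\})$ is a subdivision of a 3-connected graph for some $e\in D$. Then $H-D$ consists of a 2-connected planar graph, its *core*, with at most two paths hanging from it. By Euler's formula, a drawing of the core has

$$\varphi=|E(H)|-|D|-|V(H)|+2$$

faces. Deleting from $S$ one edge of each leg of $D$ leaves a subdivision of this core with trees hanging from it.

The *anchor* $w^*$ of a node $w$ is the nearest node of the core. A hanging tree can be drawn in any face at its anchor. Therefore:

> (∗) Two nodes whose anchors lie on a common face can be joined without destroying planarity.

**Lemma 2.** *Let $D$ be a regular tight set of $H$ and let $uv\in D$. Suppose that the degrees of $u^*$ and $v^*$ in the core sum to at least $\varphi-1$, as they always do when $\varphi\le5$. Then every pair containing a subdivision node of the leg $uv$ is free.*

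**Proof.** Fix a drawing of the core. By (∗) and the minimality of $D$, no face contains both $u^*$ and $v^*$. Hence all faces but at most one contain $u^*$ or $v^*$.

Let $p$ be a subdivision node of the leg $uv$, and let $q$ be another node of $S$. If $D$ has a second leg, delete any edge of it. We will delete either the first or the last edge of the leg $uv$, and so we may make $p^*$ equal to whichever of $u^*,v^*$ we like.

If $q$ is also a subdivision node of this leg, then $q^*=p^*$. Otherwise $q^*$ does not depend on our choice and lies on at least two faces. One of these contains $u^*$ or $v^*$, and we choose $p^*$ accordingly. Now apply (∗). ∎

## 3 The Facets

Let $K_{3,3}$ have sides $\{1,2,3\}$ and $\{4,5,6\}$, and let $K_5$ have nodes $1,\dots,5$. Each graph $H$ in Table 1 is built from a graph $K$ by *marking* two or three edges and subdividing them, in the order listed, by *feet* $a,b,c$. Two feet are joined by the edge $ab$. Three feet are joined to a new node $s$ by the *spokes* $sa,sb,sc$. Paths and cycles are written as strings of nodes.

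**Table 1: The support graphs**

| $H$ | $K$ | marked edges | $U$ |
|---|---|---|---|
| $H_1$ | $K_{3,3}$ | 14, 24 | all edges outside the triangle 4ab |
| $H_2$ | $K_{3,3}$ | 14, 36 | the edges of the cycle 1a426b35 |
| $H_3$ | $K_{3,3}$ | 14, 24, 25 | 1a, 5c, 16, 26, 34, 35 |
| $H_4$ | $K_{3,3}$ | 14, 15, 26 | 4a, 5b, 6c |
| $H_5$ | $K_{3,3}$ | 14, 15, 16 | 4a, 5b, 6c |
| $H_6$ | $K_{3,3}$ | 14, 25, 36 | none |
| $H_7$ | $K_5$ | 12, 23, 34 | 1a, 4c |
| $H_8$ | $K_5-45$ | 12, 23, 13 | 14, 24, 34, 15, 25, 35 |
| $H_9$ | $K_5-45$ | 14, 15, 23 | none |
| $H_{10}$ | $K_5$ | 12, 13, 14 | 2a, 3b, 4c |

Up to symmetry, the table contains every choice of two or three edges of $K_{3,3}$ and every choice of three edges of $K_5$. The last column comes from the following rule, in which a *short cycle* is a 4-cycle of $K_{3,3}$ or a triangle of $K_5$.

**Lemma 3.** *Let $H$ be built as above from $K=K_{3,3}$ or $K_5$, with marked set $M$.*

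1. *An unmarked edge $uv$ of $K$ is planarizing in $H$ if and only if $M$ lies in a short cycle through exactly one of $u,v$.*
2. *If $uv$ is marked and has foot $t$, then $ut$ is planarizing in $H$ if and only if $M\setminus\{uv\}$ lies in a short cycle through $v$ that avoids $u$.*

**Proof.** The graph $K-uv$ is a subdivision of a 3-connected planar graph. The faces of its unique drawing are the short cycles through exactly one of $u,v$. The added edge or claw can be drawn if and only if its points of attachment lie on one face. In case 1 these points are the feet. In case 2 they are $v$ and the feet other than $t$. ∎

The edge $ab$ and the spokes are not planarizing when $K$ is nonplanar, so Lemma 3 determines $U$ except for $H_8$ and $H_9$.

The six edges listed for $H_8$ are planarizing by Lemma 3, even with 45 restored. After deleting any other edge of $H_8$, or any edge of $H_9$, contract the feet on the marked edges other than 23 of $H_9$, or all feet in $H_8$, into $s$ along the surviving spokes. In $H_8$, the nodes $s,4,5$ are then all adjacent to $1,2,3$. In $H_9$, the nodes $s,2,3$ have three common neighbors among $1,4,5,c$. Thus a $K_{3,3}$ minor survives, and the table is correct.

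**Correspondence with [4].** The copy of [4] available to us lacks its figures, so we identify its graphs from its text.

- The sets $U$ printed in its Theorems 1 and 3 match Figure 3 with $H_1,H_2$, Figure 5(a) with $H_3$, and Figure 5(c) with the Petersen graph $H_6$. The set printed for Figure 5(b) fits both $H_4$ and $H_5$, and we treat both.
- Figures 7 and 9 are described as four types on $K_5$, two with all legs and two with one leg missing. Restoring 45 to $H_8$ or $H_9$ leaves $U$ unchanged, so it merely adds $x_{45}\le1$ to (1) and gives no facet. We therefore read Figure 7 as $H_7,H_{10}$ and Figure 9 as $H_8,H_9$.

With this reading, Theorems 1 and 2 below contain Theorems 1–8 of [4]. Their statements and proofs depend only on Table 1.

### 3.1 Extended $K_{3,3}$ facets

**Theorem 1.** *If $G$ contains a subdivision $S$ of $H_1$ or $H_2$, then (1) defines a facet of $P_{pl}(G)$.*

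**Proof.** In $H_1$, the set $F$ is a triangle. Deleting two of its edges makes an edge of $U$ pendant, and so leaves a planar graph. In $H_2$, the set $F$ consists of four chords of an 8-cycle, and a cycle with two chords is planar. In both cases $\Gamma$ is complete on at least three nodes. This proves (A), and it shows that every edge lies in a tight set.

All tight sets are regular, since $H$ is 3-connected and deleting an edge of $F$ leaves a subdivision of $K_{3,3}$. As $H$ has 8 nodes and 12 edges, we always have $\varphi\le5$. By Lemma 2, every pair containing a subdivision node is free.

If $p$ and $q$ are base nodes, delete an edge of $U$ incident with neither. This is possible because $|U|\ge8$ and $H$ is cubic. Each of $p,q$ then lies on three of the five faces, so they share one. Thus (B) holds, and Lemma 1 applies. ∎

### 3.2 3-star subdivisions

**Theorem 2.** *Let $G$ contain a subdivision $S$ of one of $H_3,\dots,H_{10}$. In the case of $H_{10}$, assume that the base nodes $s$ and $5$ are not adjacent in $G$. Then (1) defines a facet of $P_{pl}(G)$.*

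The assumption holds in particular when $G=S$.

**Proof.** Automorphisms of $H$ preserve tight sets and drawings, and our arguments apply to every subdivision. We may therefore work up to the automorphisms in Table 2.

**Table 2: Tight pairs**

| $H$ | automorphisms | odd cycle of $\Gamma$ | further tight pairs |
|---|---|---|---|
| $H_3$ | (1 5)(2 4)(3 6)(a c); (1 3)(5 6)(4 a)(2 c)(s b) | sa, 4a, 4b | sa with 15; sb with 4a |
| $H_4$ | (4 5)(a b); (1 s)(2 3)(6 c); (1 3)(2 s)(4 a)(5 b) | sa, 1a, 2c | |
| $H_5$ | permute 4, 5, 6 with their feet; (1 s); (2 3); (1 3)(2 s)(4 a)(5 b)(6 c) | sa, 1a, 24 | |
| $H_6$ | those of the Petersen graph | sa, 2b, 6c | |
| $H_7$ | (1 4)(2 3)(a c) | sa, 13, 24, sc, 14 | sa with 2a, 2b, 25, 45; sb with 2a |
| $H_8$ | permute 1, 2, 3, the feet following; (4 5) | sa, sb, sc | sa with 1c |
| $H_9$ | (2 3); (4 5)(a b) | sa, sb, sc | sa with 1b, 5b, 2c; sc with 12, 24 |
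| $H_{10}$ | permute 2, 3, 4 with their feet | sa, 1a, 15 | sa with 23, 35 |

Table 3 gives drawings of graphs $H-D$, each specified by the list of all its faces. Every set $D$ there is an edge of $U$ or a pair of edges of $F$, and hence is tight.

**Table 3: Drawings**

| $H$ | $D$ | faces of $H-D$ |
|---|---|---|
| $H_3$ | 34 | 61a4b2, a4bs, 1asc5, 1536, 35c26, sb2c |
| $H_4$ | 1a, 2c | sa425b, sa436c, sb16c, b1635, 2435 |
| $H_5$ | 1a, 24 | sa435b, sa436c, sb1c, 1b526c, 2536 |
| $H_6$ | 2b, 6c | 1a426, 35bsc, 1asb5, a43cs, 162435 |
| $H_7$ | sc, 3b | 1asb25, a2bs, 1a24, 245, 13c4, 135, 3c45 |
| $H_7$ | sc, 14 | 1asb3, a2bs, 1a25, 135, 2b3c4, 245, 3c45 |
| $H_7$ | 13, 24 | 1asc4, 2b35, 1a25, 3c45, 145, a2bs, b3cs |
| $H_8$ | 1a, 1c | 2asc34, 2asb, 1425, 1435, 3bsc, 2b35 |
| $H_9$ | sc, 12 | 24asb5, 1asb, 1a43, 1b53, 2c34, 2c35 |
| $H_9$ | sa, 2c | 5bsc3, 1bsc3, 1a42, 1a43, 1b52, 2435 |
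| $H_{10}$ | sa, 23 | 3bsc4, 1bsc, 1a25, 1a24c, 245, 1b35, 345 |

*Step 1: condition (A).* Deleting a spoke leaves a subdivision of a graph with two marked edges. So each pair in Table 2 with exactly one spoke is checked by Lemma 3, with 45 restored in $H_8$ and $H_9$. The other pairs either appear in Table 3 or are among the following.

- In $H_3$, the pair {4a, 4b} is an image of {sa, 4a}.
- In $H_8$ and $H_9$, deleting two spokes leaves a subdivision of the planar graph $K_5-45$ with a pendant edge.
- In $H_{10}$, the pair {1a, 15} is planarizing because {sa, 15} is and $H_{10}-15$ has the automorphism (1 s).

Every edge of $F$ is an image of an edge in Table 2, and the listed pairs connect that edge to the odd cycle. This proves (A).

*Step 2: the face count.* Up to symmetry, every edge of $F$ lies in a listed pair with exactly one spoke. Such a pair is regular, since deleting the spoke leaves a subdivision of a 3-connected graph. Here $\varphi=|E(H)|-|V(H)|$, and Lemma 2 applies as follows.

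- For $H_3,\dots,H_6$ we have $\varphi=5$. The lemma covers every leg of $F$.
- For $H_8$ and $H_9$ we have $\varphi=6$. The lemma covers every leg of $F$ with an end of degree four, since that end has degree three in the core.
- For $H_7$ and $H_{10}$ we have $\varphi=7$. The lemma covers each edge listed with $sa$ that lies on an unmarked edge of $K_5$ once $sa$ is deleted, since both anchors then have degree three. With their images, these are all legs of $F$ except the spokes and, in $H_7$, the legs 2b and 3b.

*Step 3: the remaining pairs.* Each of $p,q$ is now a base node or lies on a leg not covered in Step 2. The pair is free if, up to symmetry, it lies on a face in Table 3.

**$H_3$.** What remains is the paths a162 and c534 and the nodes $s,b$. The face 61a4b2 handles a path together with $s$ or $b$, and a4bs contains $s$ and $b$. The nine pairs of legs taken one from each path are images of {1a, 5c}, {16, 35}, {26, 35} and {26, 5c}. These lie on the faces 1asc5, 1536 and 35c26.

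**$H_4$ and $H_5$.** What remains is the legs 4a, 5b, 6c and the nodes $1,2,3,s$. The automorphisms are transitive on these four nodes. The first three faces put $s$ together with each leg and each other node, using (2 3) in $H_5$. They also put 4a together with 5b and with 6c, and {5b, 6c} is an image of {4a, 6c}.

**$H_6$.** Only base nodes remain. The Petersen graph is transitive on adjacent pairs and on nonadjacent pairs of nodes, and a pentagonal face contains a pair of each kind.

**$H_7$.** What remains is the path 1asb, its image 4csb, the path 2b3 and the node 5. The faces 1asb25 and 1asb3 put the first path together with 2b, 3b and 5, and symmetry does the same for the second. The faces 1asc4 and 2b35 handle the other pairs.

**$H_8$.** What remains is the spokes and the legs of $U$. Two spokes lie on an image of 2asb, two legs of $U$ on an image of 1425, and one of each on an image of 2asc34.

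**$H_9$.** What remains is the path 4asb5, the leg sc and the nodes $1,2,3$. The path lies with 2 or 3 on an image of 24asb5. The leg sc lies with either half of the path on an image of 5bsc3, and with 1, 2 or 3 on an image of 1bsc3. The faces 1asb, 1a43, 2c34 and their images handle the other pairs.

**$H_{10}$.** What remains is the paths sa2, sb3, sc4 and the nodes $1,5$. Any two of the paths lie on an image of 3bsc4. Images of 1bsc and 1a25 handle all pairs containing 1, and they put 5 together with 2a, 3b and 4c. For 5 and a subdivision node $p$ of the spoke sa, use the same drawing and delete the edge of that spoke at $s$. Then $p^*=a$ lies on 1a25, and (∗) applies. Only the pair $s,5$ is left, and it is excluded by assumption.

Thus (B) holds, and Lemma 1 completes the proof. ∎

**Remark.** Hicks notes that one edge obstructs zero-lifting for one of his graphs and should receive coefficient one. We confirm this for the edge $s5$ in the case of $H_{10}$.

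In $H_{10}+s5$, the nodes $1,s$ and $a,b,c,5$ form a $K_{2,4}$, and $2,3,4,5$ form a $K_4$. Delete a tight set of $H_{10}$.

- If it is two edges of the $K_{2,4}$ that do not meet at a foot, contracting $\{1,s,a,b,c\}$ gives $K_5$.
- If it is two edges of the $K_4$, contracting $\{2,3,4,5\}$ exposes a $K_{3,3}$.
- Otherwise, contracting $\{2,3,4\}$ exposes a $K_{3,3}$.

So if $s5\in E(G)$, inequality (1) remains valid when $x_{s5}$ is added to its left side, and (1) itself is not a facet.

The strengthened inequality is a facet. Theorem 2 for $G-s5$ supplies $|E(G)|-1$ affinely independent points of equality with $x_{s5}=0$. One more comes from $S+s5$ by deleting an edge from each of the legs sa, sb and 1a. The resulting graph is planar, because the path cs5 fits in the face 145 of $K_5-12$.

## 4 Conclusions

For the extended $K_{3,3}$ subdivisions, zero-lifting comes down to the inequalities $4+2>5$ and $3+3>5$, and no drawing has to be examined. For the 3-star subdivisions, the same count covers many of the legs, and at most three drawings per graph cover the rest. The graph $H_{10}$ shows that some inspection of individual graphs is needed in that class. It would be interesting to find a structural condition that makes every pair of nodes free in support graphs with more faces.

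## References

[1] E. Balas and S. M. Ng, On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}, *Mathematical Programming* 43 (1989), 57–69.

[2] D. W. Barnette and B. Grünbaum, On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs, in *The Many Facets of Graph Theory*, Lecture Notes in Mathematics 110, Springer, 1969, 27–40.

[3] M. Chimani and T. Wiedera, Cycles to the rescue! Novel constraints to compute maximum planar subgraphs fast, *Proc. ESA 2018*, article 19; arXiv:1806.08283.

[4] I. V. Hicks, New facets for the planar subgraph polytope, *Networks* 51 (2008), 120–132.

[5] M. Jünger and P. Mutzel, Maximum planar subgraphs and nice embeddings: practical layout tools, *Algorithmica* 16 (1996), 33–59.

[6] H. Whitney, Congruent graphs and the connectivity of graphs, *American Journal of Mathematics* 54 (1932), 150–168.
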